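# On the optimal convergence rate of search for the extremum of a nondegenerate function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global minimization is studied on a Euclidean torus of fixed dimension. The objective function is assumed nondegenerate in the volume sense: every small ball around the minimum point contains a sublevel set occupying at least a fraction θ of it, where 0 < θ < 1. It is proved that the optimal worst-case number of evaluations for accuracy ε and fixed reliability has exact order |ln ε| ln|ln ε|. The lower bound holds for all adaptive randomized algorithms, even on infinitely differentiable functions. A randomized quasi-Monte Carlo method has the optimal leading constant in dimension one for θ ≤ 1/3. In every dimension its constant is optimal up to a factor tending to 1 as θ → 0. A parameter-free variant satisfies the same asymptotic bound almost surely.

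## 1. Introduction

Let a function $f$ have a single global minimum point $x_*$, which must be located with accuracy $\varepsilon$. We ask how many evaluations of $f$ the best possible method needs as $\varepsilon\to0$. Throughout, $n=\ln(1/\varepsilon)$.

We first recall the known rates. The theory of Markov monotone random search, developed by Nekrutkin and Tikhomirov, deals with *nondegenerate* functions. Their sublevel sets fill a fixed fraction of the volume of small balls around $x_*$, but may otherwise be arbitrary. Homogeneous Markov searches with $O(n^2)$ evaluations and inhomogeneous ones with $O(n\ln n)$ evaluations are known; see [2–5] and the summary in [1]. The lower bound of [6] has order $n$ and concerns Markov symmetric searches. The quadratic lower bound of [7] concerns a search on the integers with a fixed step distribution.

Tikhomirov [1] proved that the localized quasi-Monte Carlo method of [8] needs only $O(n)$ evaluations if the sublevel sets contain *balls* of proportional radius. Under a local smoothness assumption and zero near-optimality dimension, the parameter-free method of [9] needs $O(n\ln n)$ evaluations for accuracy $\varepsilon$ in the value.

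These results leave open whether a method with memory can reach the rate $O(n)$ of local optimization on all nondegenerate functions. We prove that none can. Let $N(\varepsilon,\gamma,\theta)$ be the optimal worst-case number of evaluations for reliability $\gamma$ and volume fraction $\theta$ (Section 4). For fixed dimension $d$ and fixed $\gamma,\theta\in(0,1)$,
$$N(\varepsilon,\gamma,\theta)\asymp n\ln n .$$
Thus the order achieved by inhomogeneous Markov search is optimal among all algorithms.

We also estimate the leading constant, a task singled out as difficult in [1]. In the Euclidean metric, the lower and upper limits of $N/(n\ln n)$ are both asymptotic to $1/(\sigma_d\theta)$ as $\theta\to0$, where
$$\sigma_d=\int_0^1\frac{t^{d-1}}{(1+t)^d}\,\mathrm dt=\sum_{i\ge d}\frac1{i\,2^i}.$$
For $d=1$ and $\theta\le1/3$ we find the limit exactly. Finally, one algorithm that knows neither $\theta$ nor $\varepsilon$ satisfies the same asymptotic upper bound almost surely.

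Several ingredients have earlier sources. Step lengths with a uniformly distributed logarithm appear in [4, 7], and grids with one random point per cell in [10]. The lower bound changes one hidden bit that the algorithm has tested too little. This idea is familiar from the $n\log n$ bounds for noisy decision trees [11, 12], although here all evaluations are exact. Calvin [13] proved a lower bound of order $n\ln n$ in a different model, the average case on the Wiener space.

## 2. Optimization Space

Let $X=\mathbb R^d/\mathbb Z^d$, with Euclidean metric $\rho$, diameter $\Gamma$ and Lebesgue measure $\mu$. Closed balls are denoted by $B_r(x)$. For $r\le1/2$ their volume is $Ar^d$. Displacements on $X$ are represented by vectors in $\Delta=(-1/2,1/2]^d$.

On $\mathbb R^d\setminus\{0\}$ we use the measure
$$\nu(\mathrm dy)=\frac{\mathrm dy}{Ad\,|y|^d}.$$
It is the product of Lebesgue measure for $\ln|y|$ and the uniform probability measure for $y/|y|$. In particular, it is invariant under rotations and dilations. We fix a unit vector $e_1$.

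## 3. Objective Function

As in [1], the function $f:X\to\mathbb R$ is measurable and satisfies three conditions.

**Condition 1.** It has exactly one global minimum point $x_*$.

**Condition 2.** It is continuous at $x_*$.

**Condition 3.** Its infimum outside any neighborhood of $x_*$ exceeds $f(x_*)$.

Following [2–5], put
$$M_r=\{x\in B_r(x_*):f(x)<f(y)\text{ for all }y\notin B_r(x_*)\},\qquad F^f(r)=\frac{\mu(M_r)}{\mu(B_r(x_*))}.$$
The function is *nondegenerate* if $\theta_f=\liminf_{r\to0}F^f(r)>0$. Every $V$-nondegenerate function of [1] has this property. Let $\mathcal F_\theta$ be the class of functions with $F^f(r)\ge\theta$ for $0<r\le1/4$.

Progress will be measured by
$$r(x)=\sup\{\rho(y,x_*):f(y)\le f(x)\},\qquad Z(x)=-\ln r(x),$$
with $Z(x_*)=\infty$. Then $M_t=\{x:r(x)\le t\}$, and
$$f(y)\le f(x)\quad\Longrightarrow\quad Z(y)\ge Z(x),\quad \rho(x,y)\le2r(x)\le e^{1-Z(x)}.\tag{1}$$
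Consequently $Z(y)>Z(x)$ implies $f(y)<f(x)$.

## 4. Search Objective

A *search* is a sequence of trial points $x_1,x_2,\dots$, where $x_t$ is a Borel function of a random seed and of $f(x_1),\dots,f(x_{t-1})$. Memory and computation are unrestricted. Put
$$\tau_\varepsilon=\min\{t:x_t\in M_\varepsilon\},\qquad \tau'_\varepsilon=\min\{t:x_t\in B_\varepsilon(x_*)\}.$$
From time $\tau_\varepsilon$ on, the best trial point stays within $\varepsilon$ of $x_*$. Our upper bounds concern $\tau_\varepsilon$, and our lower bound concerns the smaller time $\tau'_\varepsilon$.

Let $N(\varepsilon,\gamma,\theta)$ be the least $N$ for which some search satisfies $\mathsf P(\tau_\varepsilon\le N)\ge\gamma$ for every $f\in\mathcal F_\theta$.

## 5. Randomized Quasi-Monte Carlo Method of Search for Extremum

For every $k\ge1$, partition the shell $\{e^{-1}<|y|\le1\}$ into $2k$ cells of equal $\nu$-measure, so that the largest diameter tends to zero as $k\to\infty$. This can be done by subdividing the polar coordinates. Dilation by the factors $e^{-i}$, $i\in\mathbb Z$, extends the partition to $\mathbb R^d\setminus\{0\}$. For integers $u\le v$, the *window*
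$$Y(u,v)=\{e^{-v}<|y|\le e^{-u}\}$$
consists of $2k(v-u)$ cells.

A *pass* from the current point $\xi$ chooses one vector $y$ in each cell of a window, independently and with distribution proportional to $\nu$. Vectors outside $\Delta$ are discarded, and $f$ is evaluated at the remaining points $\xi+y$. If the best of them is strictly better than $\xi$, it replaces $\xi$ and the pass is *successful*.

Write $\ell(m)=-\ln(1-m)$. Let $G\subset\Delta\cap Y(u,v)$, and let $\bar g$ equal, on each cell, the fraction of its $\nu$-measure occupied by $G$. The probability that the pass misses $G$ is
$$\exp\Big(-2k\int\ell(\bar g)\,\mathrm d\nu\Big)\le e^{-2k\nu(G)}.\tag{2}$$

For measurable $m:\mathbb R^d\to[0,1]$ and $0<\theta\le1$, define
$$I(m)=\frac1{Ad}\int\frac{\ell(m(z))}{|z+e_1|^d}\,\mathrm dz,$$
$$\kappa(\theta)=\inf\Big\{I(m):\int_{|z|\le t}m\ge\theta At^d\ \text{ for }0<t\le1\Big\}.\tag{3}$$
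Here $m$ represents the density of better points when the minimum is at $0$ and the search is at $-e_1$.

We have $\ell(m)\ge m$ and $|z+e_1|\le1+|z|$. On the unit ball, $(1+|z|)^{-d}$ is a positive mixture of indicators of concentric balls. Therefore
$$\kappa(\theta)\ge\sigma_d\theta.\tag{4}$$

For $x\ne x_*$ put
$$G_k(x)=\{y\in\Delta:\ Z(x+y)\ge Z(x)+k^{-1/2},\ |y|>e^{-k}r(x)\}.$$
We say that $Y(u,v)$ *covers* $x$ if $u\le Z(x)-1$ and $v\ge Z(x)+k$. By (1), such a window contains $G_k(x)$.

**Statement 1.** *(a) For nondegenerate $f$ there are $\lambda_0>0$ and $k_0$ such that $\nu(G_k(x))\ge\lambda_0$ for all $x\neq x_*$ and $k\ge k_0$. On $\mathcal F_\theta$ these constants depend only on $\theta$ and $d$.*

*(b) Let $0<\lambda<\kappa(\theta)$. There are $k_1$ and $\theta_1<\theta$, independent of $f$, with the following property. Suppose that $k\ge k_1$, $0<r(x)\le1/4$ and $F^f\ge\theta_1$ on $(0,r(x)]$. Then a pass from $x$ whose window covers $x$ misses $G_k(x)$ with probability at most $e^{-2k\lambda}$.*

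**Proof.** (a) Nondegeneracy and the monotonicity of $M_t$ give $\mu(M_t)\ge ct^d$ for all $t\le\Gamma$, with $c>0$ uniform on $\mathcal F_\theta$. The set $x+G_k(x)$ contains $M_{r(x)/e}\setminus B_{e^{-k}r(x)}(x)$. For large $k$ its volume is therefore at least $\frac c2(r(x)/e)^d$. Since $|y|\le2r(x)$ on $G_k(x)$, the assertion follows.

(b) Otherwise there is a sequence of counterexamples $f_i,x_i$ with $k_i\to\infty$ and with lower bounds on $F^{f_i}$ tending to $\theta$. Use coordinates with origin $x_i$ and unit of length $r(x_i)$. Let $w_i$ be the position of the minimum point, so that $|w_i|\le1$. Let $g_i$ be the indicator of the rescaled set $G_{k_i}(x_i)$, and let $\bar g_i$ be its cell average. By (2), $\int\ell(\bar g_i)\,\mathrm d\nu<\lambda$.

Along a subsequence, $w_i\to w$ and $g_i\to g$ in the weak-* topology of $L^\infty$. For fixed $t<1$ and large $i$, the rescaled set $M_{tr(x_i)}$ lies in $\{g_i=1\}$, apart from a set of vanishing volume. Hence
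$$\int_{|y-w|\le t}g\ge\theta At^d\qquad(0<t\le1).\tag{5}$$

On any compact shell around the origin, the cell diameters tend to zero. Thus $\bar g_i\to g$ weakly in $L^2(\nu)$ on that shell. The integral of $\ell$ is convex and, by Fatou's lemma, lower semicontinuous in norm. It is therefore weakly lower semicontinuous. Exhausting the space by shells gives $\int\ell(g)\,\mathrm d\nu\le\lambda$.

If $w=0$, then (5) gives $\int_{|y|\le t}g\,\mathrm d\nu\ge\theta/d$ for all small $t$, which contradicts integrability. If $w\ne0$, rotate and dilate so that $w=e_1$. Since the dilation factor is at least 1, (5) remains true. Now $m(z)=g(z+e_1)$ is admissible in (3), and $I(m)\le\lambda<\kappa(\theta)$. This is again a contradiction. ∎

A *descent with parameters $(s,k)$* consists of $k^3$ consecutive passes with the window $Y(s-k-2,\ s+k^2+2k+1)$. It uses at most $(2+o(1))k^6$ evaluations as $k\to\infty$. It *fails* if $Z(\xi)<s+k^2+k+1$ at its end.

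**Statement 2.** *Let a descent start with $Z(\xi)\ge s-k-1$. Suppose that each of its passes whose window covers the current point $\xi$ misses $G_k(\xi)$ with conditional probability at most $e^{-2k\lambda}$. Then it fails with probability at most $\exp(-(2\lambda-o(1))k^4)$, where $o(1)$ depends only on $k$ and $\lambda$.*

**Proof.** In a failed descent the window covers the current point in every pass. Each hit increases $Z$ by at least $k^{-1/2}$, so there are at most $h=(k^2+2k+2)\sqrt k$ hits. Summing over the possible sets of passes that miss gives the bound $2^{k^3}\exp(-2k\lambda(k^3-h))$. ∎

Put $s_0=\lfloor-\ln\Gamma\rfloor$, so that $Z\ge s_0$ everywhere.

**Algorithm 1**

Step 1. Evaluate $f$ at an arbitrary point $\xi$ and set $s\leftarrow s_0$.

Step 2. Perform a descent with parameters $(s,k)$ and set $s\leftarrow s+k^2$.

Step 3. If $s\ge n$, stop. Otherwise go to Step 2.

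**Theorem 1.** *Let $0<\lambda<\kappa(\theta)$ and $k=\lceil((\ln n)/(2\lambda))^{1/4}\rceil$. As $\varepsilon\to0$, Algorithm 1 uses at most $(1+o(1))\lambda^{-1}n\ln n$ evaluations. It ends in $M_\varepsilon$ with probability tending to 1, uniformly over $f\in\mathcal F_\theta$.*

**Proof.** There are $\lceil(n-s_0)/k^2\rceil$ descents, so the cost is at most $(2+o(1))k^4n$.

By Statements 1(a) and 2, the first descent fails with probability $o(1)$. If it does not fail and $\varepsilon$ is small, then $r(\xi)\le1/4$ from then on. Fix $\lambda'\in(\lambda,\kappa(\theta))$. By Statements 1(b) and 2, each later descent fails with conditional probability at most $n^{-\lambda'/\lambda+o(1)}$, given no earlier failure. These probabilities sum to $o(1)$. If no descent fails, then finally $Z(\xi)\ge s\ge n$, that is, $\xi\in M_\varepsilon$. ∎

Algorithm 1 needs a priori information in order to choose $k$. The next algorithm raises $k$ whenever it finds evidence that a descent has failed. It has no stopping rule.

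**Algorithm 2**

Step 1. Evaluate $f$ at an arbitrary point $\xi$. Set $s\leftarrow s_0$, $k\leftarrow1$, $j\leftarrow0$.

Step 2. Set $j\leftarrow j+1$. If $s>s_0$, draw $k^2$ independent vectors from the normalized measure $\nu$ on $Y(s_0-1,s-1)$, and evaluate $f(\xi+y)$ for those vectors $y$ that lie in $\Delta$. If a strictly better point is found, move to the best one, set $s\leftarrow s_0$, $k\leftarrow k+1$, and repeat Step 2 (a *return*).

Step 3. Perform a descent with parameters $(s,k)$.

Step 4. Perform one pass with the window $Y(s-k-2,\ s+k^2+k)$. If it is successful, set $k\leftarrow k+1$ and go to Step 2 (an *alarm*).

Step 5. Set $s\leftarrow s+k^2$ (an *advance*). If $\ln j>k^5$, set $k\leftarrow k+1$. Go to Step 2.

**Theorem 2.** *For every nondegenerate $f$, Algorithm 2 satisfies*
$$\limsup_{\varepsilon\to0}\frac{\tau_\varepsilon}{n\ln n}\le\frac1{\kappa(\theta_f)}\quad\text{almost surely.}$$

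**Proof.** Every iteration ends in a return, an alarm or an advance, and Step 5 guarantees that $k\to\infty$. Call an iteration *regular* if $Z(\xi)\ge s-k-1$ at its start. Call an advance *false* if its iteration is regular but $Z(\xi)<s$ after the advance.

*There are finitely many false advances.* Fix $k\ge k_0$. Consider the first regular iteration with this $k$ that reaches Step 4 with $Z(\xi)<s+k^2$. The window of Step 4 then covers $\xi$. With conditional probability at least $1-e^{-2k\lambda_0}$ there is an alarm, after which this $k$ is never used again. So a false advance with this $k$ has probability at most $e^{-2k\lambda_0}$, and the Borel–Cantelli lemma applies.

*All late iterations are regular.* If iteration $j$ is not regular, the window of Step 2 covers $\xi$. Its measure is $s-s_0\le jk^2$. For $k\ge k_0$, a return therefore has conditional probability at least $1-e^{-\lambda_0/j}$. These numbers have an infinite sum, and a return makes the next iteration regular. By the conditional Borel–Cantelli lemma, there are almost surely infinitely many regular iterations. Only a false advance can destroy regularity, so the claim follows.

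*Eventually $Z(\xi)\ge s$, there are no returns, and $s\to\infty$.* By (1), an alarm is possible only after a failed descent. In regular iterations its conditional probability thus tends to zero, by Statements 1(a) and 2. So infinitely many iterations end without an alarm. After a sufficiently late one we have $Z(\xi)\ge s$. By (1), this inequality excludes a return. Alarms and advances that are not false preserve it. Hence it holds forever, and there are infinitely many advances.

*The growth of $k$.* Fix $0<\lambda<\lambda'<\kappa(\theta_f)$. Statement 1(b), with $\theta_f$ and $\lambda'$, applies whenever $k$ is large and $r(\xi)\le r_1$, for some $r_1>0$. Consider the event that iteration $j$ is regular, starts with $r(\xi)\le r_1$ and $2\lambda k^4\ge\ln j$, and ends in an alarm. By Statement 2, its probability is at most $j^{-\lambda'/\lambda+o(1)}$. Almost surely only finitely many of these events occur.

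Thus a late iteration increases $k$ only if $2\lambda k^4<\ln j$. This includes the increases in Step 5. The value $k_j$ used in iteration $j$ consequently satisfies
$$2k_j^4\le(1+o(1))\lambda^{-1}\ln j.\tag{6}$$

For small $\varepsilon$, let $j$ be the first iteration that ends with $s\ge n$. At its end $\xi\in M_\varepsilon$. At most $k_j$ iterations up to this time were not advances. Hence $j\le n+k_j+O(1)$, and (6) gives $\ln j\le(1+o(1))\ln n$. The iterations that were not advances cost $O(k_j^7)$ evaluations. An advancing iteration costs at most $(2+o(1))k^6$ and adds $k^2$ to $s$. Since there are only finitely many returns,
$$\tau_\varepsilon\le(2+o(1))k_j^4\,(n+k_j^2)+O(k_j^7)\le(1+o(1))\lambda^{-1}n\ln n.$$
Let $\lambda\uparrow\kappa(\theta_f)$ along a sequence. ∎

**Comment 1.** Both algorithms use only comparisons of function values. The lower bound below allows the values themselves.

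## 6. Lower Bound for Arbitrary Searches

Let $m\ge0$ be a lower semicontinuous function on $\mathbb R^d$ that vanishes near $-e_1$ and has $\sup m<1$. We call it a *trap profile for $\theta$* if, for some $K>1$ and $\theta'>\theta$, it vanishes for $|z|\ge K$ and satisfies
$$\int_{|z|\le t}m\ge\theta'At^d\qquad(0<t\le K),\tag{7}$$
$$A(t-1)^d+\int_{|z+e_1|>t-1}m\ge\theta'At^d\qquad(t\ge K).\tag{8}$$
Let $\bar\kappa(\theta)$ be the infimum of $I(m)$ over all trap profiles. Statement 3 shows that it is finite for $\theta<1$.

**Theorem 3.** *Let $0<\theta<1$ and $\lambda>\bar\kappa(\theta)$. There are $\delta,\varepsilon_0>0$ and a random function $f\in\mathcal F_\theta\cap C^\infty(X)$ such that, for every search and every $\varepsilon<\varepsilon_0$,*
$$\mathsf P(\tau'_\varepsilon\le\lambda^{-1}n\ln n)\le n^{-\delta}.\tag{9}$$
*Moreover, for every search there is a fixed $f\in\mathcal F_\theta\cap C^\infty(X)$ on which $\liminf_{\varepsilon\to0}\tau'_\varepsilon/(n\ln n)\ge1/\lambda$ almost surely.*

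The function is built so that, in each block of scales, a porous set of better points may be hidden beside the apparent minimum. A trial point that misses this set gives exactly the value it would give if the set were absent.

**Proof.** Choose a trap profile $m$ with $I=I(m)<\lambda$, and let $K,\theta'$ be its constants. Choose $p\in(0,1/3)$ and $\eta\in(0,1/2)$ such that
$$I<(1-3p)\lambda,\qquad\theta'-\eta\ge(1+\eta)^d\theta.$$
With a large constant $j_0$, put
$$g_j=3\ln(j+j_0),\qquad L_j=g_j^2,\qquad a_0=1/4,\qquad a_{j+1}=a_je^{-L_j-2g_j}.$$

*Part 1. The traps.* For every binary word $w$ of length $j\ge0$, take the following random objects, all independent:

- a bit $b_w$, equal to 1 with probability $p$;
- a radius $R_w=a_j\exp(-g_j-L_jU_w)$, with $U_w$ uniform on $[0,1]$;
- a Haar distributed orthogonal matrix $O_w$;
- a uniform variable $V_{w,C}\in[0,1]$ for each open cube $C$ of a lattice in $\mathbb R^d$, whose mesh $h_j$ is chosen below.

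Fix $c_\varnothing\in X$ and define the centres $c_{w0}=c_w$ and $c_{w1}=c_w+R_wO_we_1$. Put
$$D_w=\bigcup_C\{z\in C:m(z)>V_{w,C}\},\qquad T_w=(c_{w1}+R_wO_wD_w)\cup B_{2a_{j+1}}(c_{w1}).$$
We have $e^{g_j}a_{j+1}\le R_w\le e^{-g_j}a_j$, and $m$ vanishes near $-e_1$. So, for sufficiently large $j_0$, always
$$T_w\subset B_{a_j}(c_w)\setminus B_{a_{j+1}}(c_w),\qquad T_w\subset B_{KR_w}(c_{w1}),\tag{10}$$
$$(K-1)R_w\ge a_{j+1},\qquad\sum_{i\ge j}e^{-g_i}a_i\le\eta a_j.\tag{11}$$

Let $\chi_w:X\to[0,1]$ be smooth and zero outside $T_w$. Require it to equal 1 wherever the distance to the complement of $T_w$ is at least $h'_j$, where $0<h_j'\le a_{j+1}$. We obtain $\chi_w$ by convolving an indicator with a kernel depending only on $j$. Its derivatives then have nonrandom bounds.

For $a_{j+1}\le t<a_j$ define
$$S_w(t)=\begin{cases}\{\chi_w=1\}\cap B_t(c_{w1}),&t\le KR_w,\\ \{\chi_w=1\}\cup B_{t-R_w}(c_w),&t>KR_w.\end{cases}$$
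Call $w$ *full* if $\mu(S_w(t))\ge(\theta'-\eta)At^d$ for all these $t$.

For any Borel set $E$, the volume of $D_w\cap E$ has mean $\int_Em$ and variance at most $AK^dh_j^d$. It therefore converges to its mean in probability as $h_j\to0$. The convergence is uniform over the integration domains in (7) and (8), because they form two monotone families with continuous means. Since $D_w$ is open and bounded, the volume lost through the cutoff tends to zero as $h'_j\to0$. Also $t/R_w\ge a_{j+1}/a_j$. By (7) and (8), we can thus choose nonrandom $h_j$, and then $h_j'$, so that
$$\mathsf P(w\text{ is full})\ge1-2^{-j-2}.\tag{12}$$

*Part 2. The function.* Let $\psi_j$ be smooth, equal to 0 on $[0,a_{j+1}]$, strictly increasing on $[a_{j+1},a_j]$, and equal to 1 afterwards. With constants $\beta_j\in(0,1/4]$, define for words $w$ of length $j$
$$\phi_{wi}=\beta_jf_{wi}+(\tfrac12-\beta_j)\,\psi_j(\rho(\cdot,c_{wi}))\qquad(i=0,1),$$
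$$f_w=(1-b_w\chi_w)(\tfrac12+\phi_{w0})+b_w\chi_w\phi_{w1}.\tag{13}$$
To solve this recursion, start with $f_w\equiv1$ for all words of a given length and let that length tend to infinity. The approximations converge uniformly because $\beta_j\le1/4$. The limits take values in $[0,1]$, and $f_w=1$ outside $B_{a_j}(c_w)$. Set $f=f_\varnothing$.

The approximations of $f$ started at lengths $j+1$ and $j$ differ by $\beta_0\cdots\beta_{j-1}$ times a smooth function. The $C^j$ norm of that function has a nonrandom bound $C_j$ independent of the $\beta_i$. We choose $\beta_{j-1}\le2^{-j}/C_j$, which makes $f$ infinitely differentiable.

Define the *true path* by $w_0=\varnothing$ and $w_{j+1}=w_jb_{w_j}$. The balls $\mathbf B_j=B_{a_j}(c_{w_j})$ decrease to a point $x_*$, and $\rho(x_*,c_{w_j})\le\eta a_j$ by (11). Induction in (13) gives numbers $\alpha_j$ such that
$$f\ge\alpha_j+\beta_0\cdots\beta_{j-1}f_{w_j}\ \text{ on }X,\quad\text{with equality on }\mathbf B_j.\tag{14}$$

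Let $w=w_j$ and $a_{j+1}\le t<a_j$. Put $S=B_t(c_w)$ if $b_w=0$, and $S=S_w(t)$ if $b_w=1$. Then $\mathbf B_{j+1}\subset S\subset\mathbf B_j$. We claim that
$$f(x)<f(y)\quad\text{for }x\in S,\ y\notin B_t(c_{w_{j+1}}).\tag{15}$$
By (14), it suffices to prove this for $f_w$. For any radius in $[a_{j+1},a_j)$, every value of $\phi_{wi}$ on the ball of that radius about $c_{wi}$ is smaller than every value outside it. This settles the case $b_w=0$.

If $b_w=1$, then $\phi_{w1}\le f_w\le\frac12+\phi_{w0}$. The first inequality is an equality where $\chi_w=1$, which settles the case $t\le KR_w$. For $t>KR_w$, the point $y$ lies outside both $T_w$ and $B_{t-R_w}(c_w)$, and $t-R_w\ge a_{j+1}$. Hence $f_w(y)=\frac12+\phi_{w0}(y)$ exceeds the values of $f_w$ on $B_{t-R_w}(c_w)$. It also exceeds $\frac12$, which bounds $f_w$ on $\{\chi_w=1\}$. This proves (15).

By (15), $x_*$ is the unique minimum point. Conditions 2 and 3 follow from continuity. Furthermore, $S\subset M_{(1+\eta)t}$. So $f\in\mathcal F_\theta$ whenever all the words $w_j$ are full. The true path depends only on the bits, and (12) shows that this event has probability at least $1/2$.

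*Part 3. Changing one bit.* Until the last paragraph of the proof we do not condition on fullness. Fix the seed of the search. Put $N=\lfloor\lambda^{-1}n\ln n\rfloor$, and let $J$ be the largest index with $a_J\ge2\varepsilon$. Then $B_\varepsilon(x_*)\subset\mathbf B_J$, $n\sim JL_J$ and $\ln n\sim\ln J$.

Let $E_j$ be the event that one of $x_1,\dots,x_N$ lies in $\mathbf B_j$. These events decrease with $j$, and we must bound $\mathsf P(E_J)$. For $j<J$ put
$$H_j=E_J\cap\{b_{w_j}=0\}\cap\{x_1,\dots,x_N\notin T_{w_j}\}.$$

Take an outcome in $H_j$ and change $b_{w_j}$ to 1. By (13), $f$ changes only on $T_{w_j}$, so the first $N$ trial points stay the same. The ball $\mathbf B_j$ also stays the same, while the new ball $\mathbf B_{j+1}$ lies in $T_{w_j}$. The new outcome therefore belongs to $E_j\setminus E_{j+1}$.

This change is injective and multiplies probabilities by $p/(1-p)\ge p$. Since the events $E_j\setminus E_{j+1}$ are disjoint,
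$$p\sum_{j<J}\mathsf P(H_j)\le1.\tag{16}$$

*Part 4. The probability of missing a trap.* Fix a word $w$ of length $j$. Condition on all the random objects except $U_w$, $O_w$ and the $V_{w,C}$. On the event $\{w_j=w,\ b_w=0\}$, this determines $f$, all the balls $\mathbf B_i$, and the trial points.

Let $N_j$ be the number of points among $x_1,\dots,x_N$ that lie in $\mathbf B_j\setminus\mathbf B_{j+1}$. By (10), only these can belong to $T_w$. Write them as $c_w+y_i$, and put $z_i=O_w^{-1}y_i/R_w-e_1$.

Given $R_w$ and $O_w$, all the $z_i$ miss $D_w$ with probability at least $\prod_i(1-m(z_i))$. Indeed, different cubes are independent, and points in the same cube contribute only the smallest of their factors. The distribution of $z_i+e_1$ is $\nu/L_j$ restricted to a shell, so $\mathsf E\,\ell(m(z_i))\le I/L_j$. By Jensen's inequality, all the $z_i$ miss $D_w$ with probability at least $\exp(-IN_j/L_j)$.

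If $c_w+y_i\in B_{2a_{j+1}}(c_{w1})$, then $\big||y_i|/R_w-1\big|\le2e^{-g_j}$. This has probability at most $8e^{-g_j}/L_j\le e^{-g_j}$. Summing over $w$, we obtain
$$\mathsf P(H_j)\ge\mathsf E\Big[\mathbf 1_{E_J}\mathbf 1_{\{b_{w_j}=0\}}\big(e^{-IN_j/L_j}-N_je^{-g_j}\big)_+\Big].\tag{17}$$

Let $\mathcal J=\{j:pJ\le j<J,\ b_{w_j}=0\}$. The bits along the true path are independent. Hence $|\mathcal J|\ge(1-3p)J$ except with probability at most $e^{-cJ}$, for some $c>0$. When this inequality holds, convexity and $\sum_jN_j\le N$ give
$$\sum_{j\in\mathcal J}e^{-IN_j/L_j}\ge(1-3p)J\exp\Big(-\frac{IN}{(1-3p)JL_{\lceil pJ\rceil}}\Big)=n^{2\delta+o(1)},$$
where $2\delta=1-I/((1-3p)\lambda)>0$. Also $\sum_{j\in\mathcal J}N_je^{-g_j}\le N(pJ)^{-3}=o(1)$. Now (16) and (17) yield
$$\mathsf P(E_J)\le e^{-cJ}+n^{-2\delta+o(1)},$$
uniformly over searches and seeds.

Conditioning on the fullness of all the $w_j$ at most doubles this probability. This proves (9). For the last assertion, apply (9) and the Borel–Cantelli lemma along $n=q^i$, where $q>1$. Monotonicity of $\tau'_\varepsilon$ gives $\liminf\tau'_\varepsilon/(n\ln n)\ge1/(q\lambda)$ almost surely. Let $q\downarrow1$ along a sequence and apply Fubini's theorem. ∎

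It remains to compare the two constants.

**Statement 3.** *(a) For $0<\theta<1$ we have $\sigma_d\theta\le\kappa(\theta)\le\bar\kappa(\theta)<\infty$.*

*(b) For fixed $d$ we have $\bar\kappa(\theta)/\theta\to\sigma_d$ as $\theta\to0$.*

*(c) If $d=1$, $0<\theta\le1/3$ and $\omega=-\ln(1-2\theta)$, then*
$$\kappa(\theta)=\bar\kappa(\theta)=\frac\omega2\ln\frac{\omega}{\sinh(\omega/2)}.$$

**Proof.** (a) The first two inequalities follow from (4) and (7). For finiteness, take $\theta<\theta'<\beta<1$ and $K$ with $(1-1/K)^d\ge\theta'$. For small $h$, the function equal to $\beta$ on $\{|z|<K,\ |z+e_1|>h\}$ and zero elsewhere is a trap profile with finite $I$.

(b) For $d=1$ this follows from (c). Let $d\ge2$ and fix $K>1$. Take the open circular cone with vertex $0$ and axis $e_1$ that occupies the fraction $\sqrt\theta$ of the unit sphere. Let $m=K\sqrt\theta$ on the part of this cone where $|z|<K$, and $m=0$ elsewhere. Then (7) holds with $\theta'=K\theta$, and (8) holds once $K\theta\le(1-1/K)^d$. As $\theta\to0$ the cone narrows to its axis, and
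$$I(m)/\theta\to K\int_0^Kt^{d-1}(1+t)^{-d}\,\mathrm dt.$$
Let $K\downarrow1$ and use (a).

(c) Here $e_1=1$ and $A=2$. The following calculation is valid for $\theta\le0.35$. Put $q=2\theta/\omega$ and $z_1=qe^\omega-1$. Then $0<1-q\le z_1<1$, where the middle inequality is equivalent to $\omega\le\sinh\omega$. For $z>-1$ define
$$m_\theta(z)=\min\big\{2\theta,\ (1-q/(1+z))_+\big\}.$$
This function vanishes for $z\le q-1$ and equals $2\theta$ for $z\ge z_1$.

Let $W(t)=\int_{-t}^tm_\theta-2\theta t$. Direct integration gives $W=0$ on $[z_1,1]$. On $[0,1-q]$ the derivative $W'(t)=2-2\theta-2q/(1-t^2)$ decreases, and on $[1-q,z_1]$ we have $W'\le0$. Since $W(0)=W(z_1)=0$, it follows that $W\ge0$. Thus the restriction of $m_\theta$ to $(-1,1)$ is admissible in (3).

Put $\Lambda(t)=\min\{1/q,\ e^\omega/(1+t)\}$. For any admissible $m$ and $|z|<1$, convexity gives
$$\frac{\ell(m)-\ell(m_\theta)}{1+z}\ge\frac{m-m_\theta}{(1-m_\theta)(1+z)}\ge\Lambda(|z|)(m-m_\theta).$$
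The second inequality is an equality where $m_\theta>0$. Elsewhere it follows from $m\ge0$ and $1+z\le q$.

On $[-1,1]$, the function $\Lambda(|z|)$ is a positive mixture of indicators of intervals $[-t,t]$ with $z_1\le t\le1$. For these intervals $W(t)=0$. The right side of the last display therefore has a nonnegative integral, and $m_\theta$ is optimal. Integration gives
$$2\kappa(\theta)=\frac{\omega^2}2+\omega\ln\frac2{1+z_1}=\omega\ln\frac\omega{\sinh(\omega/2)}.$$

Finally, take $\theta<\theta'\le0.35$ and restrict $m_{\theta'}$ to $(-1,K)$. This function satisfies (7). Its total mass is $2\theta'K$, of which at most $t-1$ lies in $\{|z+1|\le t-1\}$. The left side of (8) is therefore at least $t-1+2\theta'\ge2\theta't$. So it is a trap profile. Letting $K\downarrow1$ and $\theta'\downarrow\theta$ gives $\bar\kappa(\theta)\le\kappa(\theta)$. ∎

**Theorem 4.** *For fixed $d$ and $\gamma,\theta\in(0,1)$,*
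$$0<\frac1{\bar\kappa(\theta)}\le\liminf_{\varepsilon\to0}\frac{N(\varepsilon,\gamma,\theta)}{n\ln n}\le\limsup_{\varepsilon\to0}\frac{N(\varepsilon,\gamma,\theta)}{n\ln n}\le\frac1{\kappa(\theta)}\le\frac1{\sigma_d\theta}.$$
*Both limits are asymptotic to $1/(\sigma_d\theta)$ as $\theta\to0$. If $d=1$ and $\theta\le1/3$, then*
$$N(\varepsilon,\gamma,\theta)\sim\frac{2\,|\ln\varepsilon|\,\ln|\ln\varepsilon|}{\omega\ln\big(\omega/\sinh(\omega/2)\big)},\qquad\omega=-\ln(1-2\theta).$$

**Proof.** Theorem 1 gives the upper bound. A search with reliability $\gamma$ on all of $\mathcal F_\theta$ has reliability at least $\gamma$ on the random function of Theorem 3, so (9) gives the lower bound. The rest is Statement 3. ∎

**Comment 2.** The exact constant uses the fact that the grid has one point in each cell. Using only the last bound in (2) would replace $\ell(m)$ by $m$ in (3). For $d=1$ and $\theta=1/3$ the infimum would then be $(\ln2)/3\approx0.231$, compared with $\kappa(1/3)\approx0.353$.

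## 7. Conclusion

For functions that are nondegenerate in the volume sense, with a fixed fraction $0<\theta<1$, the optimal worst-case cost of global search has order $|\ln\varepsilon|\ln|\ln\varepsilon|$. Neither memory, exact function values nor infinite differentiability removes the factor $\ln|\ln\varepsilon|$. The rate $O(|\ln\varepsilon|)$ of [1] therefore does not survive when its ball condition is weakened to the volume condition.

Randomized grids have the optimal leading constant for $d=1$ and $\theta\le1/3$, and asymptotically as $\theta\to0$ in every dimension. For other fixed $d$ and $\theta$, only the bounds $1/\bar\kappa(\theta)$ and $1/\kappa(\theta)$ on the constant are proved here.
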